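# The hole probability for the span of Gaussian random SU(2) polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be the span of $N+1-d$ independent Gaussian random SU(2) polynomials of degree $N$. We estimate the probability that some member of $W$ has no zeros in the disk of fixed radius $r$. If $d/N\to\delta$, this probability is $e^{-I(r,\delta)N^2+o(N^2)}$, with $I$ given by a variational formula. There is a sharp threshold at $\delta=\kappa(r)$, where $\kappa(r)>0$ exactly when $r<1$, and $\kappa(r)\sim\frac2\pi(1-r)$ as $r\uparrow1$. For $r>1$ the threshold is at codimension three. The probability tends to $1$ for $d\le2$ and to $1-e^{-\lambda_3(r)}$ for $d=3$, and it is asymptotic to $\lambda_d(r)N^{-d(d-3)/2}$ for fixed $d\ge4$. The constants $\lambda_d(r)$ are explicit.

## 1. Introduction and Notation

A Gaussian random SU(2) polynomial is

$$\psi(z)=\sum_{j=0}^N\alpha_je_j(z),\qquad e_j(z)=\sqrt{\tbinom Nj}\,z^j,$$

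where the $\alpha_j$ are independent standard complex Gaussians. Its zeros form the Majorana constellation of a random spin state. Their mean distribution is $N\omega$, where $\omega$ is normalized area on the Riemann sphere. Let $Poly_N$ be the space of polynomials of degree at most $N$, and let $Hole_{N,r}$ consist of those with no zero in the open disk $B(0,r)$. This disk is a hemisphere when $r=1$.

Adapting the method of Sodin and Tsirelson [ST], Zrebiec [Zr] proved that $\psi\in Hole_{N,r}$ with probability between $e^{-c_2N^2}$ and $e^{-c_1N^2}$. This was extended to positive line bundles in [SZZ]. Zeitouni and Zelditch [ZZ] proved a large deviation principle for the zeros, and Zhu [Zh] computed the constant in the hole probability. The zeros conditioned on a hole are described in [GN] for the plane and in [DGW] for compact Riemann surfaces. All of these results concern one random function.

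We ask how many independent SU(2) polynomials are needed before *some linear combination* of them has a hole. For $0\le d\le N$, let $W$ be the span of $N+1-d$ independent copies of $\psi$, so that $W$ has codimension $d$, and put

$$P_{N,d}(r)=Prob\,(W\cap Hole_{N,r}\ne\emptyset).$$

The usual hole probability is $P_{N,N}(r)$. It also appears at the other end of the range, since the Grace–Walsh–Szegő theorem gives $P_{N,1}(r)=1-P_{N,N}(1/r)$. The deterministic problem of optimizing the root radius under affine constraints arises in control theory. It is solved for one constraint in [BGMO], and the structure of optimizers under several constraints is studied in [EGGO].

To state the results, call a function $u\not\equiv-\infty$ on the sphere *$\omega$-subharmonic* if $u+\frac12\log(1+|z|^2)$ is subharmonic and the same holds in the coordinate $1/z$. Then $\mu_u=\omega+\frac1{2\pi}\Delta u$ is a probability measure. Set

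$$\mathcal S=\{u\ \ \omega\text{-subharmonic}:\max u=0\},\qquad \mathcal S_r=\{u\in\mathcal S:\mu_u(B(0,r))=0\}.$$

For $t\ge0$, let $u_t$ be the largest $\omega$-subharmonic function below $\min(u+t,0)$, and put

$$M_u(t)=\omega\{u_t=0\},\qquad J_u(\delta)=2\int_0^\infty(\delta-M_u(t))_+\,dt .$$

**Theorem 1.1.** *Fix $r>0$ and suppose that $d/N\to\delta\in[0,1]$. Then*

$$\lim_{N\to\infty}\frac1{N^2}\log P_{N,d}(r)=-I(r,\delta),\qquad I(r,\delta)=\min_{u\in\mathcal S_r}J_u(\delta)<\infty .$$

For $\delta=1$ the rate is Zhu's constant. The next theorem locates the point where the rate vanishes.

**Theorem 1.2.** *Fix $r>0$ and let $\kappa(r)=\max_{u\in\mathcal S_r}\omega\{u=0\}$.*

*(i) $I(r,\delta)>0$ if and only if $\delta>\kappa(r)$. If $\delta<\kappa(r)$, there is $c>0$ such that $P_{N,d}(r)\ge1-e^{-cN}$ for all large $N$ and all $d\le\delta N$.*

*(ii) $\kappa(r)=0$ for $r\ge1$. For $r<1$,*

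$$1-\frac4\pi\arctan r\le\kappa(r)\le\frac{1-r^2}{1+r^2},$$

*and $\kappa(r)\sim\frac2\pi(1-r)$ as $r\uparrow1$.*

Thus a hole smaller than a hemisphere survives a number of random constraints proportional to $N$. A hole larger than a hemisphere typically survives only two or three.

**Theorem 1.3.** *Fix $r>1$ and $d$. As $N\to\infty$,*

$$P_{N,d}(r)\to1\ \ (d\le2),\qquad P_{N,3}(r)\to1-e^{-\lambda_3(r)},\qquad P_{N,d}(r)\sim\lambda_d(r)N^{-d(d-3)/2}\ \ (d\ge4).$$

*Here, with $R=\frac{r(1+s)}{r^2-s}$ and $T=\frac{1-r^2s}{r^2-s}$,*

$$\lambda_d(r)=\frac{\prod_{k<d}k!}{(2d-5)!!}\int_0^{r^{-2}}\!\!\int_0^1\frac{R^{(d-1)(d-2)}\,T^{2d-2}\,(1-y)^{2d-4}}{(1+s)^2\,(1-T^2y)^{d(d+1)/2-1}}\,dy\,ds .$$

*In particular,*

$$\lambda_3(r)=\frac1{6(r^4-1)}\sum_{n\ge2}\frac{n+2}{2n+1}\,r^{-4n}.$$

Sections 3 and 4 contain the key lemmas for $d$ proportional to $N$ and for fixed $d$, respectively. The theorems are proved in Section 5.

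## 2. SU(2) Invariance and potentials

Give $Poly_N$ the inner product for which the $e_j$ are orthonormal, and write $|p|_N=|p(z)|(1+|z|^2)^{-N/2}$. Then

$$\|p\|^2=(N+1)\int|p|_N^2\,d\omega,\qquad \frac{\|p\|}{\sqrt{N+1}}\le\max|p|_N\le\|p\|. \tag{2.1}$$

The group SU(2) acts unitarily on $Poly_N$ and rotates $|p|_N$. As in [Zr], we use the rotations

$$U_af(z)=\frac{(1+\bar az)^N}{(1+|a|^2)^{N/2}}\,f\Big(\frac{z-a}{1+\bar az}\Big).$$

With $c=\frac{a'-a}{1+\bar aa'}$ and $\chi=\frac{1+a\bar a'}{|1+a\bar a'|}$, direct computation gives

$$U_a^{-1}U_{a'}f=\chi^N\,U_c\big[f(\bar\chi^2\,\cdot)\big]. \tag{2.2}$$

By unitary invariance we may take $W=\ker G$, where $G:Poly_N\to\mathbb C^d$ has independent standard complex Gaussian entries in every orthonormal basis. In particular $P_{N,d}(r)$ is nonincreasing in $d$. If $p,f_0,\dots,f_{d-1}$ are orthonormal, then $W$ meets their span in a uniformly distributed line. Hence

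$$p+\sum_{j<d}c_jf_j\in W,\quad\text{where } c\in\mathbb C^d \text{ has density }\ \frac{d!}{\pi^d}(1+|c|^2)^{-d-1}. \tag{2.3}$$

Let $[z,w]=|z-w|(1+|z|^2)^{-1/2}(1+|w|^2)^{-1/2}$ and $\ell_\mu(z)=\int\log[z,w]\,d\mu(w)$. An $\omega$-subharmonic $u$ equals $\ell_{\mu_u}$ plus a constant. For $p\neq0$ put

$$u_p=\frac1N\log\frac{|p|_N}{\max|p|_N}\in\mathcal S .$$

The measure $N\mu_{u_p}$ counts the zeros of $p$, including those at $\infty$. So $p\in Hole_{N,r}$ exactly when $u_p\in\mathcal S_r$.

We use two standard facts (see [Hö, Theorem 4.1.9]). The sets $\mathcal S$ and $\mathcal S_r$ are compact in $L^1$. Hartogs' lemma says that if $\omega$-subharmonic functions $u_n$ converge to $u$ in $L^1$, and $\varphi$ is continuous on a compact set $A$, then

$$\limsup_n\max_A(u_n-\varphi)\le\max_A(u-\varphi).$$

For a continuous $\varphi$ lying above some $u\in\mathcal S$, define $\varphi_t$, $M_\varphi$ and $J_\varphi$ as in Section 1. If continuous functions $\varphi^k$ decrease to $u$, then $\varphi^k_t$ decreases to $u_t$. The closed sets $\{\varphi_t^k=0\}$ then decrease to $\{u_t=0\}$, so

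$$M_{\varphi^k}(t)\downarrow M_u(t),\qquad J_{\varphi^k}(\delta)\uparrow J_u(\delta). \tag{2.4}$$

By Hartogs' lemma, $\{v\in\mathcal S:v<\varphi\}$ is open. Hence $u\mapsto J_u(\delta)$ is lower semicontinuous and $u\mapsto M_u(0)=\omega\{u=0\}$ is upper semicontinuous. The extrema defining $I$ and $\kappa$ are therefore attained. Also $I<\infty$, since $J_u<\infty$ for bounded $u$. Finally, $u\le u_t\le u+t$ implies

$$M_u(t)\downarrow M_u(0)\quad\text{as }t\downarrow0. \tag{2.5}$$

## 3. Polynomials with a prescribed set of maxima

This section shows that the area of the set where a potential attains its maximum counts dimensions in $Poly_N$. The first lemma is a special case of a theorem of Di Nezza and Trapani [DT].

**Lemma 3.1.** *If $v\in\mathcal S$, then $\mu_v\ge\omega$ on $\{v=0\}$.*

*Proof.* Almost every $x\in\{v=0\}$ is a density point of this set at which the measure $\Delta v$ has a Lebesgue derivative. The functions $y\mapsto s^{-2}v(x+sy)$ are nonpositive, vanish at $0$, and have Laplacians bounded below. They are therefore precompact in $L^1_{loc}$ as $s\to0$. They tend to $0$ locally in measure, hence in $L^1_{loc}$. So the derivative of $\Delta v$ at $x$ is $0$, and the absolutely continuous part of $\mu_v$ equals $\omega$ on $\{v=0\}$. ∎

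**Lemma 3.2.** *Let $v\in\mathcal S$, let $A\subset\{v=0\}$ be compact, and let $0<\beta<\omega(A)$. There are subspaces $E_N\subset Poly_N$ of dimension at least $\beta N$, for large $N$, with the following property. If $g_N\in E_N\setminus\{0\}$, then every $L^1$ limit point $w$ of $u_{g_N}$ satisfies $w\le v$. If $A$ is disjoint from $B(0,r')$, then also*

$$w\le v+(\omega(A)-\beta)\log(|z|/r')\quad\text{on }B(0,r').$$

*Proof.* By Lemma 3.1,

$$\nu=\mu_v-\omega|_A+(\omega(A)-\beta)\delta_0$$

is a positive measure of mass $1-\beta$. Choose $N-\lceil\beta N\rceil$ points whose counting measures, divided by $N$, converge to $\nu$. Let $E_N$ consist of the polynomials vanishing at these points, with multiplicity.

Any limit point $w$ has $\mu_w\ge\nu$. Thus $w=v+f$, where

$$f=\ell_{\mu_w-\mu_v+\omega|_A}-\ell_{\omega|_A}+\text{const}.$$

The first measure is positive and the second potential is continuous. So $f$ is upper semicontinuous, and it is subharmonic off $A$. On $A$ we have $f=w\le0$, so $f\le0$ everywhere by the maximum principle. The last assertion follows because $f$ has Riesz mass at least $\omega(A)-\beta$ at $0$. ∎

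Let $\varphi$ be continuous and lie above some member of $\mathcal S$. Put $\|p\|_\varphi^2=(N+1)\int|p|_N^2e^{-2N\varphi}d\omega$. The sub-mean value inequality on small disks gives, uniformly in $p$ and on the sphere,

$$|p|_N\le e^{N\varphi+o(N)}\|p\|_\varphi. \tag{3.1}$$

Let $e^{2Nt_0}\le e^{2Nt_1}\le\cdots$ be the eigenvalues of $\|\cdot\|_\varphi^2$ relative to $\|\cdot\|^2$. The next lemma is a one-dimensional form of known results comparing two such norms [Be, BB]. We include a direct proof.

**Lemma 3.3.** *If $d\le N$ and $d/N\to\delta$, then $\frac2N\sum_{j<d}t_j^+\to J_\varphi(\delta)$. The same holds if both norms are first restricted to a hyperplane.*

*Proof.* Let $n(t)=\#\{j:t_j\le t\}$. We claim that for $0\le s<t$,

$$M_\varphi(s)\le\liminf\frac{n(t)}N\le\limsup\frac{n(t)}N\le M_\varphi(t).$$

Let $E$ be spanned by the eigenvectors with $t_j\le t$. For unit $p\in E$, (2.1) and (3.1) give $\frac1N\log|p|_N\le\min(\varphi+t,0)+o(1)$. Hence $\frac1N\log|p|_N\le\varphi_t+o(1)$, and

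$$\frac{\dim E}{N+1}=\int\sup_{p\in E,\ \|p\|=1}|p|_N^2\,d\omega\le\int\min\big(1,e^{2N(\varphi_t+o(1))}\big)\,d\omega .$$

This gives the upper bound.

For the lower bound, apply Lemma 3.2 with $v=\varphi_s$, $A=\{\varphi_s=0\}$ and $0<\beta<M_\varphi(s)$. Compactness and Hartogs' lemma give $u_g\le\varphi+s+o(1)$ uniformly over $g\in E_N\setminus\{0\}$. So $\|g\|_\varphi\le e^{Nt}\|g\|$ on $E_N$ for large $N$, and $n(t)\ge\beta N$ by the min-max principle.

Now $\sum_{j<d}t_j^+=\int_0^\infty(d-n(t))_+dt$, and the $t_j$ are bounded by $\max|\varphi|$. Dominated convergence proves the first assertion. Restriction to a hyperplane changes $n(t)$ by at most one. ∎

The lower bound in [Zr] comes from letting the constant term dominate on the disk. The following polynomials will play the part of that constant term.

**Lemma 3.4.** *Let $u\in\mathcal S_r$ and $\eta>0$. There are a continuous $\varphi\ge u$ and unit vectors $p_N\in Poly_N$ such that $|p_N|_N\ge e^{N(\varphi-\eta)}$ on $\overline{B(0,r)}$ for all large $N$.*

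*Proof.* Let $\rho=e^{\eta/3}$ and

$$v(z)=u(z/\rho)+\frac12\log\frac{1+|z/\rho|^2}{1+|z|^2}.$$

Then $v\le0$ is $\omega$-subharmonic and $\mu_v$ is carried by $\{|z|\ge\rho r\}$. In particular $v$ is continuous on $\overline{B(0,r)}$. Since $|z-\rho w|\ge|z-w|$ for $|z|\le|w|$, we have $v\ge u-\eta/3$ on that disk.

Choose unit $p_N$ with zeros in $\{|z|\ge\rho r\}$ and $\mu_{u_{p_N}}\to\mu_v$. The potentials of these measures converge uniformly on $\overline{B(0,r)}$. With Hartogs' lemma and (2.1), this gives $\frac1N\log|p_N|_N\ge v-o(1)$ there. Finally take continuous $\varphi^k\downarrow u$. By compactness, $\varphi^k<v+2\eta/3$ on the closed disk for some $k$. ∎

## 4. Second key lemma

Throughout this section $r>1$ and $d\ge2$ are fixed, and $N$ is large. Constants $c,C$ may depend on $r$ and $d$. Put

$$q=r^{-2},\qquad L=\lceil\log^2N\rceil,\qquad \varepsilon=N^{-(d-1)/2},\qquad V=N^{-d(d-3)/2}.$$

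We show that $Hole_{N,r}$ lies close to a family with $d$ complex parameters, and then count the members of that family which lie in $W$.

### The parameters

For $|a|\le1$ let

$$D_a=\Big\{\frac{v+\bar a}{1-av}:|v|\le\frac1r\Big\}.$$

With $s=|a|^2$ and $R,T$ as in Theorem 1.3, this is a closed disk of radius $R$ whose center $c_a$ satisfies $R^2-|c_a|^2=T\le q$. The polynomial $U_a\prod_{i=1}^N(1-w_iz)$ belongs to $Hole_{N,r}$ exactly when all $w_i\in D_a$. Every probability measure on $D_a$ with mean zero satisfies

$$\int|w|^2=\int|w-c_a|^2-|c_a|^2\le q. \tag{4.1}$$

Let $\mathcal M$ be the compact set of $(a,m_2,\dots,m_d)$ such that $|a|\le1/r$ and the $m_k$ are the moments $\int w^k$ of such a measure. Fix $q<q'<1$ and a closed polydisk $\mathcal B=\{|a|\le1,\ |m_2|\le q',\ |m_k|\le C\}$ containing $\mathcal M$ in its interior. We use the rescaled coordinates

$$x=S(a,m)=(\xi,b_2,\dots,b_d),\qquad \xi=\sqrt N\,a,\qquad b_k=\frac{N^{1-k/2}m_k}{k},$$

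and write $\tau=m_2$. The real Jacobian of $S$ is $V/(d!)^2$. For $x\in S\mathcal B$ define

$$\Phi(x)=U_a\Big[\exp\Big(-\sum_{k=2}^db_k(\sqrt Nz)^k\Big)\Big]_L ,$$

where $[\,\cdot\,]_L$ is the Taylor polynomial of degree $L$. Let $\|\cdot\|_1$ be the $\ell^1$ norm in the basis $(e_j)$.

**Lemma 4.1.** *Every member of $Hole_{N,r}$ is a multiple of some $U_af$ with*

$$f=\prod_{i=1}^N(1-w_iz),\qquad |a|\le1/r,\qquad w_i\in D_a,\qquad \sum w_i=0 .$$

*For every such $a$ and $f$, the point $x=S(a,m)$ with $m_k=\frac1N\sum w_i^k$ satisfies $\|f-U_a^{-1}\Phi(x)\|_1\le L^C\varepsilon$.*

*Proof.* Let $p\in Hole_{N,r}$ and let $a$ maximize $|p|_N$. If $|a|>1$, then $1/\bar a$ is chordally farther than $a$ from every zero. So $|a|\le1$. The polynomial $f=U_a^{-1}p$ has $f(0)\ne0$ and $f'(0)=0$, which gives the product form with $\sum w_i=0$. By convexity $0\in D_a$, that is, $|a|\le1/r$.

By (4.1) and the inequality of arithmetic and geometric means, $|f(z)|^2\le(1+q|z|^2)^N$. Since $\inf_{y>0}(1+y)^Ny^{-j}\le(N+1)\binom Nj$, Cauchy's estimate bounds the coefficient of $e_j$ in $f$ by $\sqrt{N+1}\,q^{j/2}$. The terms with $j>L$ therefore contribute less than any power of $1/N$.

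For $|z|^2\le L/N$ we have $\log f=-N\sum_{k=2}^dm_kz^k/k+O(L^C\varepsilon)$. So $f$ differs there from the exponential in the definition of $\Phi$ by at most $L^C\varepsilon e^{N|z|^2/2}$. For $1\le j\le L$, apply Cauchy's estimate on $|z|^2=j/N$ and use $\binom Nj\ge N^j/(2\,j!)$. The coefficients of $e_j$ then differ by at most $L^C\varepsilon$. ∎

**Lemma 4.2.** *Each interior point of $\mathcal M$ has a neighborhood on which, for all large $N$, there are continuous functions $w_i(a,m)\in D_a$, $1\le i\le N$, with $\sum w_i=0$ and $\frac1N\sum w_i^k=m_k$ for $2\le k\le d$.*

*Proof.* Let $(a,m)$ be an interior point. Then $0$ is interior to $D_a$, and $(a,(\rho^km_k)_k)\in\mathcal M$ for some $\rho>1$. Shrink a measure representing the latter point by the factor $\rho$, and convolve it with the uniform distribution on a small disk. This gives a measure $\nu$ with a density, compactly supported in the interior of $D_a$, with moments $0,m_2,\dots,m_d$.

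Choose points $w_i^0$ in its support whose empirical measures converge to $\nu$, and put

$$w_i=w_i^0+\sum_{j=0}^{d-1}c_j\big(\overline{w_i^0}\big)^j .$$

The first $d$ empirical moments form a polynomial map of $c\in\mathbb C^d$. These maps converge locally uniformly to one whose differential at $0$ is the invertible matrix $\big(k\int w^{k-1}\bar w^j\,d\nu\big)_{k,j}$. The inverse function theorem thus applies uniformly for large $N$. ∎

### The Gaussian field

We study the zeros of $X(x)=G\Phi(x)\in\mathbb C^d$. Let $\mathcal E$ be the event that $|GU_ae_j|\le L$ for all $|a|\le1$ and all $j$. The map $a\mapsto U_a$ is $CN$-Lipschitz. A union bound over a net of mesh $N^{-3}$ shows that $Prob(\mathcal E^c)$ is smaller than any power of $1/N$. This remains true after conditioning $G$ to vanish on a subspace, since variances then decrease.

Cauchy's estimate on $|z|^2=j/(q'N)$ shows that the coefficients of $U_a^{-1}\Phi(x)$ decay geometrically in $j$, uniformly in $N$ and $x\in S\mathcal B$. The same holds for its derivatives in $b$ of order at most two. In particular $1\le\|\Phi\|\le C$. Differentiating (2.2) gives

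$$U_a^{-1}dU_a=\frac{d\bar a\,(Nz-z^2\partial_z)-da\,\partial_z+i\operatorname{Im}(a\,d\bar a)\,(N-2z\partial_z)}{1+|a|^2}. \tag{4.2}$$

In the coordinate $\xi$, the only large term is the scalar one. We remove it near a point $x_0$ by setting

$$\Phi_{x_0}(x)=e^{-iN\operatorname{Im}(a_0\bar a)/(1+|a_0|^2)}\,\Phi(x),\qquad X_{x_0}=G\Phi_{x_0}.$$

For $|x-x_0|\le1$, the derivatives of $\Phi_{x_0}$ of order at most two have the form $U_av$ with $\|v\|_1\le C$. On $\mathcal E$, the corresponding derivatives of $X_{x_0}$ are therefore bounded by $CL$.

Let $\Pi$ be the orthogonal projection onto $\Phi(x)^\perp$. Put $\nabla X(x)=G\,\Pi\,d\Phi(x)$, and let $\sigma(x)$ be the least singular value of this real-linear map of $\mathbb C^d$. Then:

* $\nabla X(x)$ is independent of $X(x)$;
* $dX_{x_0}(x_0)=\nabla X(x_0)+O(|X(x_0)|)$;
* on $\mathcal E$, both $|X|$ and $\sigma$ are $CL$-Lipschitz on $S\mathcal B$.

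We compute the law of $\nabla X$ by the usual passage from a spin to an oscillator [HP]. Embed $Poly_N$ in Fock space by sending $e_j$ to the orthonormal vector $\zeta^j/\sqrt{j!}$, and let $F_\tau=e^{-\tau\zeta^2/2}$. For $j\le L$ we have $(\sqrt Nz)^j/\sqrt{j!}=(1+O(L^2/N))e_j$. Together with (4.2), this shows that, up to errors $O(L^CN^{-1/2})$ in norm,

$$U_a^{-1}\Phi=F_\tau,\qquad U_a^{-1}\Pi\,d\Phi=\Pi_{F_\tau^\perp}\Big[\Big(\frac{d\bar\xi+\tau\,d\xi}{1+|a|^2}\,\zeta-\sum_{k=2}^ddb_k\,\zeta^k\Big)F_\tau\Big]. \tag{4.3}$$

The operator $B=(\partial_\zeta+\tau\zeta)/\sqrt{1-|\tau|^2}$ annihilates $F_\tau$ and satisfies $[B,B^*]=1$. So the vectors $(B^*)^kF_\tau$ are orthogonal, with squared norms $k!\|F_\tau\|^2$. Each is $F_\tau$ times a polynomial with leading term $(1-|\tau|^2)^{k/2}\zeta^k$. Hence the Gram determinant of the vectors $\Pi_{F_\tau^\perp}\zeta^kF_\tau$, $1\le k\le d$, equals

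$$\|F_\tau\|^{2d}\prod_{k=1}^d\frac{k!}{(1-|\tau|^2)^k}. \tag{4.4}$$

Up to a Gaussian error of size $L^CN^{-1/2}$, it follows that $\nabla X$ is a standard complex Gaussian $d\times d$ matrix composed with a uniformly invertible real-linear map. Such a matrix has least singular value below $y$ with probability at most $Cy^2$. So for each fixed $K$ and large $N$,

$$Prob\big(\sigma(x)\le3L^{-K}\big)\le CL^{-2K}. \tag{4.5}$$

Choose $C_0\ge2$ so that $|GU_af-X(x)|\le L^{C_0}\varepsilon$ on $\mathcal E$ in the setting of Lemma 4.1, and fix $K=dC_0+1$. Call $x$ a *regular zero* if $X(x)=0$ and $\sigma(x)\ge L^{-K}$. For $\Omega\subset\mathcal B$, let $Z_\Omega$ be $1_{\mathcal E}$ times the number of regular zeros in $S\Omega$.

**Lemma 4.3.** *Let $\Omega_-$ be a compact subset of the interior of $\mathcal M$, and let $\Omega_+\subset\mathcal B$ be an open neighborhood of $\mathcal M$. For large $N$,*

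$$Prob(Z_{\Omega_-}\ge1)\le P_{N,d}(r)\le Prob(Z_{\Omega_+}\ge1)+o(V).$$

*Proof.* Work on $\mathcal E$. Suppose that $x_0\in S\mathcal M$, $|X(x_0)|\le L^{C_0}\varepsilon$ and $\sigma(x_0)\ge L^{-K}$. The ball $|x-x_0|\le N^{1/8}\varepsilon$ has diameter $O(N^{-3/8})$ in the coordinates $(a,m)$. On this ball,

$$X_{x_0}(x)=\nabla X(x_0)(x-x_0)+O(L^{C_0}\varepsilon).$$

Since $L^{C_0+K}=o(N^{1/8})$, Brouwer's theorem gives:

$(*)$ every continuous map within $L^{C_0}\varepsilon$ of $X_{x_0}$ on this ball has a zero in it.

Let $x_0\in S\Omega_-$ be a regular zero. Finitely many neighborhoods from Lemma 4.2 cover $\Omega_-$, so for large $N$ the functions $w_i$ are defined on the whole ball. Apply $(*)$ to $GU_a\prod(1-w_iz)$, multiplied by the phase in $\Phi_{x_0}$. This produces a member of $W\cap Hole_{N,r}$.

Conversely, suppose that $W$ meets $Hole_{N,r}$. Lemma 4.1 gives $x_0\in S\mathcal M$ with $|X(x_0)|\le L^{C_0}\varepsilon$. If $\sigma(x_0)\ge2L^{-K}$, then $(*)$ gives a regular zero in $S\Omega_+$. Otherwise, some point of a fixed $\varepsilon$-net of $S\mathcal B$ has $|X|\le2L^{C_0}\varepsilon$ and $\sigma\le3L^{-K}$. The net can be chosen with at most $CV\varepsilon^{-2d}$ points. By independence and (4.5), this alternative has probability at most $CVL^{2dC_0-2K}=o(V)$. ∎

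For a Borel set $\Omega\subset\mathcal B$ define, with respect to Lebesgue measure on $\mathbb C^d$,

$$\Lambda(\Omega)=\frac{\prod_{k<d}k!}{\pi^d}\int_\Omega\frac{(1-|m_2|^2)^{1-d(d+1)/2}}{(1+|a|^2)^2}.$$

The next lemma is the main result of this section.

**Lemma 4.4.** *For $k=1,2$,*

$$E\big[Z_\Omega(Z_\Omega-1)\cdots(Z_\Omega-k+1)\big]=(\Lambda(\Omega)^k+o(1))V^k .$$

*If $d=3$, this holds for every fixed $k$.*

*Proof.* We use the Kac–Rice formula [AW, Chapter 6]. At tuples for which the vectors $\Phi(x_i)$ have Gram determinant $\mathcal D>0$, the intensity of $k$-tuples counted on the left is

$$\pi^{-dk}\mathcal D^{-d}\,E\Big[1_{\mathcal E}\prod_i|\det\nabla X(x_i)|\,1_{\sigma(x_i)\ge L^{-K}}\ \Big|\ X(x_1)=\dots=X(x_k)=0\Big]. \tag{4.6}$$

As $G$ is finite-dimensional, this is an instance of the coarea formula, and measurable weights are allowed. Removing the indicators changes the conditional expectation by $o(1)$.

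For $k=1$, recall that a standard complex Gaussian $d\times d$ matrix has $E|\det|^2=d!$. The map $d\xi\mapsto d\bar\xi+\tau\,d\xi$ has real determinant of modulus $1-|\tau|^2$. By (4.3) and (4.4), the intensity is uniformly

$$(1+o(1))\,\frac{d!}{\pi^d}\,\frac{1-|\tau|^2}{(1+|a|^2)^2}\prod_{j=1}^d\frac{j!}{(1-|\tau|^2)^j}.$$

Multiplying by the Jacobian $V/(d!)^2$ and integrating proves the case $k=1$.

Call two points *far* if $|\xi-\xi'|\ge L$, and *near* otherwise. The mass of $(N+1)|e_j|_N^2\,\omega$ outside the cap of area $y$ about $0$ is $Prob(\mathrm{Bin}(N+1,y)\le j)$. At far points, all cross inner products among the vectors $\Phi$ and $\Pi\,d\Phi$ are therefore $O(e^{-cL^2})$. So (4.6) factorizes up to $1+o(1)$ on mutually far tuples. Near pairs occupy volume at most $CL^2V^2/N$. Hence mutually far tuples contribute $(\Lambda(\Omega)^k+o(1))V^k$.

It remains to bound the other tuples. On $\mathcal E$, Taylor's formula shows that distinct regular zeros are at distance at least $L^{-K-2}$. Since $b_j=O(N^{-1/2})$ for $j\ge3$, they satisfy

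$$|\xi-\xi'|+|\tau-\tau'|\ge L^{-K-3}. \tag{4.7}$$

We claim that (4.7) forces the Gram determinant of $\Phi(x),\Phi(x')$ to be at least $L^{-C}$. If $|\xi-\xi'|$ exceeds a large constant, the normalized inner product is at most $1/2$, by the cap estimate and the geometric decay of coefficients.

Otherwise, set $z=\zeta/\sqrt N$ and $h=(\xi'-\xi)/(1+|a|^2)$. By (2.2), on $|\zeta|\le1$ the polynomial $U_a^{-1}\Phi(x')$ equals a unimodular constant times

$$\exp\big(\bar h\zeta-|h|^2/2-\tau'(\zeta-h)^2/2\big)+O(L^CN^{-1/2}).$$

Up to the same error, its first two logarithmic derivatives at $0$ are $\bar h+\tau'h$ and $-\tau'$. For $U_a^{-1}\Phi(x)$ they are $0$ and $-\tau$. These derivatives are Lipschitz functions of the line spanned by a polynomial, as long as its constant term is comparable to its norm. Since $|\bar h+\tau'h|\ge(1-q')|h|$, the claim follows from (4.7).

Thus (4.6) is at most $L^C$ on tuples consisting of one near pair satisfying (4.7) and further points that are far from all the others. For $k=2$, near pairs contribute at most $L^CV^2/N=o(V^2)$.

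Finally let $d=3$, so that $V=1$, and let constants depend on $k$. From a tuple containing a near pair, select that pair. Then successively select points far from all those already selected. Each remaining point is near a selected one, and by (4.7) there are at most $L^C$ regular zeros it could be. The total contribution of these tuples is at most $L^C/N$. ∎

## 5. Main Results

*Proof of Theorem 1.1.* We begin with the upper bound. Let $I'<I(r,\delta)$. By (2.4) and compactness, $\mathcal S_r$ is covered by finitely many sets $\{v<\varphi\}$ with $\varphi$ continuous and $J_\varphi(\delta)>I'$. Fix one such $\varphi$. Let $f_0,\dots,f_N$ be an orthonormal eigenbasis as in Lemma 3.3, and put $a_j=e^{-Nt_j^+}$ and $y_j=Gf_j$. The $y_j$ are independent standard Gaussian vectors. Outside an event of probability at most $(N+1)^2e^{-N^3}$, they all have length at most $N^2$.

Suppose that a unit vector $p=\sum c_jf_j\in W$ has $u_p<\varphi$. Then $\|p\|^2_\varphi\le N+1$, so $|c_j|\le\sqrt{N+1}\,a_j$. Some $|c_i|$ is at least $(N+1)^{-1/2}$, and for this $i$,

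$$y_i=\sum_{j\ne i}c_j'y_j,\qquad|c_j'|\le(N+1)a_j .$$

Given the $y_j$ with $j\neq i$, choose an orthonormal basis $h_0,\dots,h_{d-1}$ of $\mathbb C^d$ with $h_k\perp y_j$ whenever $j<k$ and $j\ne i$. As the $a_j$ are nonincreasing, $|\langle y_i,h_k\rangle|\le(N+1)^4a_k$ for every $k$. Summing over $i$, the probability of this is at most

$$(N+1)^{8d+1}\prod_{k<d}a_k^2=e^{-J_\varphi(\delta)N^2+o(N^2)},$$

by Lemma 3.3. Summing over the cover and letting $I'\uparrow I(r,\delta)$ proves the upper bound.

For the lower bound, let $u\in\mathcal S_r$ be a minimizer, let $\eta>0$, and take $\varphi$ and $p_N$ from Lemma 3.4. Now let $f_j$ and $t_j$ refer to the hyperplane $p_N^\perp$. By (3.1), $|f_j|\le e^{N(t_j+\eta+o(1))}|p_N|$ on $B(0,r)$. For large $N$, it follows that $p_N+\sum_{j<d}c_jf_j\in Hole_{N,r}$ whenever $|c_j|\le e^{-N(t_j^++2\eta)}$ for all $j$. By (2.3) and Lemma 3.3,

$$P_{N,d}(r)\ge\frac12\prod_{j<d}e^{-2N(t_j^++2\eta)}\ge e^{-(J_\varphi(\delta)+4\eta+o(1))N^2}.$$

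Since $J_\varphi\le J_u$ and $\eta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 1.2(i).* By (2.5), $J_u(\delta)=0$ exactly when $\omega\{u=0\}\ge\delta$. Both extrema are attained, so the first assertion follows.

Let $0\le\delta<\kappa(r)$, and choose $u\in\mathcal S_r$ with $\omega\{u=0\}>\delta$. By Lemma 3.1, $\{u=0\}\cap\overline{B(0,r)}$ has area zero. So there are $r'>r$, a compact set $A\subset\{u=0\}\setminus B(0,r')$, and $\beta$ with $\delta<\beta<\omega(A)$. Define $\eta$ by $3\eta=(\omega(A)-\beta)\log(r'/r)$. Take $E_N$ from Lemma 3.2, and $\varphi,p_N$ from Lemma 3.4.

The limit points in Lemma 3.2 are at most $\varphi-3\eta$ on $\overline{B(0,r)}$. By compactness and Hartogs' lemma, for large $N$ and all $g\in E_N$,

$$|g|_N\le e^{N(\varphi-2\eta)}\|g\|\le e^{-\eta N}\|g\|\,|p_N|_N\quad\text{on }B(0,r).$$

Choose a $d$-dimensional subspace of $E_N\cap p_N^\perp$. By (2.3), it contains some $g$ with $p_N+g\in W$, and $\|g\|<e^{\eta N}$ with probability at least $1-de^{-2\eta N}$. In that case $p_N+g\in Hole_{N,r}$. ∎

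*Proof of Theorem 1.2(ii).* Let $r<1$ and $h=(1-r^2)/(1+r^2)$. Identify the Riemann sphere with the unit sphere in $\mathbb R^3$, with height $x_3=(1-|z|^2)/(1+|z|^2)$.

*The lower bound.* Write $x=(\cos\vartheta,\sin\vartheta\sin\theta,\sin\vartheta\cos\theta)$ with $|\theta|\le\pi$. The disk $B(0,r)$ lies in the lune $|\theta|<\gamma$, where $\gamma=2\arctan r<\pi/2$. The function

$$v_\alpha=\tfrac14\log\big(1-\sin^2\vartheta\,\sin^2(\theta-\alpha)\big)$$

is $\omega$-subharmonic. Its measure has mass $\frac12$ at each of the points $\vartheta=\pi/2$, $\theta=\alpha\pm\pi/2$. Define

$$u=\begin{cases}v_0,&|\theta|\le\gamma,\\ v_{\pm2\gamma},&\gamma\le\pm\theta\le2\gamma,\\ 0,&2\gamma\le|\theta|\le\pi.\end{cases}$$

Near $\theta=\pm\gamma$ this is the maximum of two $\omega$-subharmonic functions. It is $C^1$ across $\theta=\pm2\gamma$. It is continuous at the two vertices of the lunes, which are therefore removable. Hence $u\in\mathcal S_r$, and

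$$\kappa(r)\ge1-\frac{2\gamma}\pi=\frac2\pi\arcsin h .$$

*The upper bound.* Let $u\in\mathcal S_r$ and $z^*=r^2/\bar z$. For a measure $\mu$, let $\mu^*$ be the image in $B(0,r)$ of its restriction to $\{|z|>r\}$. Write $g_\nu\ge0$ for the Green potential of $\nu$ in $B(0,r)$. Comparing $[z^*,w]$ with $[z,w]$ for $|w|\ge r$ gives

$$u(z^*)=u(z)+H(z)-g_{\mu_u^*}(z),\qquad H(z)=\frac12\log\frac{r^2(1+|z|^2)}{|z|^2+r^4}. \tag{5.1}$$

Here $H=g_{\nu_r}$, where $\nu_r=\omega^*-\omega|_{B(0,r)}$ has mass $h$ and nonnegative density

$$\frac1\pi\Big(\frac{r^4}{(|z|^2+r^4)^2}-\frac1{(1+|z|^2)^2}\Big).$$

Let $F=\{z\in B(0,r):u(z^*)=0\}$ and $\nu=\omega^*|_F$. By Lemma 3.1, $\nu\le\mu_u^*$ and $\nu$ has mass $\omega\{u=0\}$. On $F$, (5.1) gives $g_\nu\le H$ and $u\ge-H$.

The function $g_\nu-H$ is continuous on the closed disk, zero on its boundary, and subharmonic off $F$. It is thus nonpositive everywhere. Every positive superharmonic function $\chi$ on the disk is an increasing limit of Green potentials, so Fubini's theorem yields

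$$\int\chi\,d\nu\le\int\chi\,d\nu_r. \tag{5.2}$$

Taking $\chi=1$ gives $\kappa(r)\le h$. Since $\kappa$ is nonincreasing, it vanishes for $r\ge1$.

*The limit $r\uparrow1$.* Let $r_n\uparrow1$, and let $u_n\in\mathcal S_{r_n}$ be maximizers, with associated sets $F_n$. Passing to a subsequence, assume that $u_n\to u\in\mathcal S_1$. On $F_n$ we have $u_n\ge-\max H=\log r_n$. By Hartogs' lemma, all limit points of the sets $F_n$ lie in $\{u=0\}\cap\overline{B(0,1)}$.

Sweeping $\mu_u$ onto the equator gives a measure $\mu'$ such that, on the closed upper hemisphere,

$$u=\frac12\int\log(1-y\cdot e)\,d\mu'(e)+\text{const},\qquad y=(x_1,x_2).$$

This is concave in $y$. Its set of maxima is convex and has area zero by Lemma 3.1, so it lies in a chord of the unit disk. The lift of that chord is the closure of a hyperbolic geodesic $\Gamma$ of $B(0,1)$. It has two endpoints $\zeta_\pm$ and spherical length at most $\pi$.

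Let $\chi_0$ be the harmonic measure of $\Gamma$ on each side of it, extended by $1$ on $\Gamma$. For $\eta>0$ put

$$\chi=(1+\eta)\chi_0+\eta\sum_\pm\log\frac2{|z-\zeta_\pm|}.$$

This is positive and superharmonic, and it is at least $1$ on $F_n$ for large $n$. The density of $\nu_r/h$ converges boundedly to that of $4x_3\,\omega$ on $B(0,1)$. So (5.2), followed by $\eta\to0$, gives

$$\limsup_n\frac{\kappa(r_n)}{h(r_n)}\le\int_{B(0,1)}\chi_0\,4x_3\,d\omega .$$

The Green potential of $4x_3\,\omega$ is $x_3$. Mapping the disk to a strip with $\Gamma$ as its center line shows that $\chi_0$ is the Green potential of $2/\pi^2$ times hyperbolic length on $\Gamma$. Hyperbolic length is spherical length divided by $x_3$. By symmetry of the Green function, the last integral is $2/\pi^2$ times the spherical length of $\Gamma$, hence at most $2/\pi$. This matches the lower bound, and $h\sim1-r$. ∎

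*Proof of Theorem 1.3.* We first compute $\Lambda(\mathcal M)$. Sweeping a measure on the closed unit disk to the circle preserves its moments $n_k=\int v^k$. By Verblunsky's formula [Si, §1.5], the possible $(n_1,\dots,n_d)$ are parametrized by $|\gamma_j|\le1$ through

$$n_1=\gamma_0,\qquad n_2=\gamma_0^2+(1-|\gamma_0|^2)\gamma_1,\qquad n_k=\gamma_{k-1}\prod_{j<k-1}(1-|\gamma_j|^2)+Q_k,$$

where $Q_k$ is a polynomial in $\gamma_0,\dots,\gamma_{k-2}$ and their conjugates.

Put $w=c_a+Rv$. The condition of mean zero fixes $\gamma_0=-c_a/R$, so $1-|\gamma_0|^2=T/R^2$ and $m_2=T\gamma_1$. The map $(\gamma_1,\dots,\gamma_{d-1})\mapsto(m_2,\dots,m_d)$ is triangular, with real Jacobian

$$R^{(d-1)(d-2)}\,T^{2d-2}\prod_{j=1}^{d-1}(1-|\gamma_j|^2)^{2(d-1-j)}.$$

In particular $\mathcal M$ has nonempty interior. It is semialgebraic, so its boundary has measure zero. For $d\ge3$, integration over $\gamma_2,\dots,\gamma_{d-1}$ contributes $\pi^{d-2}/(2d-5)!!$. Setting $s=|a|^2$ and $y=|\gamma_1|^2$ then gives $\Lambda(\mathcal M)=\lambda_d(r)$.

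Now apply Lemma 4.4 to a set $\Omega$ of positive measure.

* If $d=2$, then $V=N$, and the second moment gives $Prob(Z_\Omega\ge1)\to1$.
* If $d=3$, the factorial moments show that $Z_\Omega$ converges to a Poisson variable with mean $\Lambda(\Omega)$.
* If $d\ge4$, then $V\to0$, and $EZ-E[Z(Z-1)]\le Prob(Z\ge1)\le EZ$ gives $Prob(Z_\Omega\ge1)\sim\Lambda(\Omega)V$.

Use Lemma 4.3 and let $\Lambda(\Omega_\pm)\to\Lambda(\mathcal M)$. This proves the three asymptotic statements. The cases $d<2$ follow by monotonicity.

For the series, use

$$\int_0^1\frac{(1-y)^2\,dy}{(1-T^2y)^5}=\frac{4-3T^2}{12(1-T^2)^2},\qquad\frac{R^2\,ds}{(1+s)^2}=-\frac{r^2\,dT}{r^4-1}.$$

They give

$$\lambda_3(r)=\frac{r^2}{6(r^4-1)}\int_0^{r^{-2}}\frac{T^4(4-3T^2)}{(1-T^2)^2}\,dT,$$

and the integrand equals $\sum_{n\ge2}(n+2)T^{2n}$. ∎

## 6. The largest hole in the span

Let $\mathcal R_{N,d}$ be the supremum of the radii $r$ for which $W$ meets $Hole_{N,r}$.

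**Corollary 6.1.** *As $N\to\infty$:*

1. *if $d\le2$, then $\mathcal R_{N,d}\to\infty$ in probability;*
2. *$\mathcal R_{N,3}$ converges in law to the distribution on $(1,\infty)$ with distribution function $e^{-\lambda_3(r)}$;*
3. *if $4\le d=o(N)$, then $\mathcal R_{N,d}\to1$ in probability.*

*Proof.* The first two statements follow from Theorem 1.3, since $\lambda_3$ decreases continuously from $\infty$ to $0$ on $(1,\infty)$. For the third, $P_{N,d}(r)\le P_{N,4}(r)\to0$ when $r>1$, while Theorem 1.2 gives $P_{N,d}(r)\to1$ when $r<1$. ∎

We have not found closed forms for $I(r,\delta)$ in general or for $\kappa(r)$ with $r<1$. One difficulty is that symmetry is broken. If the functions $u_n$ in the proof of Theorem 1.2(ii) are rotation invariant, the sets $F_n$ can accumulate only at $0$. Then (5.2) with $\chi=\eta\log(1/|z|)$ gives $\omega\{u_n=0\}=o(1-r_n)$. So for $r<1$ sufficiently close to $1$, no maximizer for $\kappa(r)$ is rotation invariant. The finer behavior at $r=1$ with $d=o(N)$ is not considered here.
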